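# Node-weighted Steiner Problems on Graphs with Submodular Prizes: Bicriteria $n^\delta$-Approximation Has Query Exponent Asymptotic to $1/(6\delta)$

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of the *budgeted* problem consists of an undirected graph on $n$ nodes with nonnegative node costs, a root, a budget, and a monotone submodular prize function given by a value oracle. One seeks a tree through the root that fits the budget and has maximum prize. In the *quota* problem one seeks the cheapest tree through the root that collects a prescribed prize.

We ask how many prize evaluations a bicriteria $O(n^\delta)$-approximation requires. As $\delta\to0$, the answer is $n^{(1+o(1))/(6\delta)}$.

For every fixed $\delta\in(0,1)$ we give deterministic algorithms running in time $n^{1/(6\delta)+O(1)}$. The budgeted algorithm has ratio $O(n^\delta/\epsilon)$ and exceeds the budget by a factor of at most $1+\epsilon$, for any $\epsilon\in(0,1]$. The quota algorithm has ratio $O(n^\delta)$ and collects at least half of the quota. The same ratio and time hold, with no violation, for node-weighted group Steiner tree with at most $n$ groups. With $\Theta(n)$ groups, the best published time bound for this ratio is $n^{1/\delta+O(1)}$.

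Conversely, for fixed $0<\delta<1/36$, every randomized algorithm for the budgeted or quota problem whose ratio times violation is $O(n^\delta)$ needs more than $n^{1/(6\delta)-1/\sqrt\delta}$ value queries for infinitely many $n$. This bound uses no complexity assumption.

## 1 Introduction

Prize collecting Steiner problems trade the cost of a connected subgraph against the value of the nodes it reaches. Their difficulty depends on where the costs lie, on whether edges are directed, and on how prizes combine. In undirected graphs with node costs and additive prizes, a logarithmic ratio is possible with a small budget violation [BHL18]. D'Angelo and Delfaraz [DD22] studied two extensions of this setting: digraphs with additive prizes, and undirected graphs with monotone submodular prizes. We consider the second.

### 1.1 Undirected Graphs and Submodular Prizes

The formulation in [DD22] has two distinctive features. The graph remains undirected, and the ratio is measured by the number $n$ of nodes, rather than by the budget or the number of terminals.

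The standard route to a ratio $n^\delta$ is recursive greedy [CCC+99, CZ05], which uses neither feature. It treats the graph as directed and guesses one of $n$ nodes at each of $1/\delta$ levels. We ask what the two features are worth:

> *What is the smallest exponent $q(\delta)$ such that $n^{q(\delta)}$ evaluations of the prize function suffice for a bicriteria $O(n^\delta)$-approximation in undirected node-weighted graphs?*

**The Budgeted Undirected Rooted Submodular problem (B-URST).** For positive integer costs and budget $B$, D'Angelo, Delfaraz and Gilbert [DDG22] obtained ratio $O(\sqrt B/\epsilon^3)$ with budget violation $1+\epsilon$. Ghuge and Nagarajan [GN20] obtained a sublogarithmic ratio in quasi-polynomial time.

The ratio $O(\sqrt n\log n/\epsilon^3)$ is stated in [DD22]. We do not rely on it, because its rounding step fails as stated (see Appendix C). The ratio itself follows from our Theorem 3.1.

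**The Quota Undirected Rooted Submodular problem (Q-URST).** This problem contains node-weighted group Steiner tree (**NW-GST**), in which the tree must meet each of $k$ given node sets. The fastest published algorithms with ratio $O(k^\delta)$ come from directed Steiner tree.

Hajiaghayi and Yun [HY26] achieve ratio $O(j^3k^{1/j})$ in time $n^{j+O(1)}$. Belgi and Nutov [BN26] improve the ratio to $O(j^2k^{1/j})$ and extend it to integer submodular quotas. For $k=\Theta(n)$, these algorithms spend time $n^{1/\delta+O(1)}$ on ratio $O(n^\delta)$.

### 1.2 Summary of the Results

We show that $q(\delta)$ is asymptotic to $1/(6\delta)$ for both problems. Thus the leading term of the exponent above can be divided by six, and in the value oracle model it cannot be reduced further.

| Problem | Previous results | This paper |
|---|---|---|
| B-URST | $(1+\epsilon,O(\sqrt B/\epsilon^3))$, positive integer costs [DDG22] | $(1+\epsilon,O(n^\delta/\epsilon))$ in time $n^{1/(6\delta)+O(1)}$ (Theorem 3.1) |
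| Q-URST | $O(n^\delta)$ in time $n^{O(1/\delta)}$, polynomially bounded integer prizes [CZ05]; see also [BN26] | $(2,O(n^\delta))$ in time $n^{1/(6\delta)+O(1)}$ (Theorem 3.2) |
| NW-GST, $k\le n$ | $O(k^\delta)$ in time $n^{1/\delta+O(1)}$ [HY26, BN26] | $O(n^\delta)$ in time $n^{1/(6\delta)+O(1)}$ (Theorem 3.2) |
| Lower bounds for B-URST and Q-URST | Conditional superpolylogarithmic hardness [BN26] | $n^{1/(6\delta)-1/\sqrt\delta}$ queries if $\alpha\beta=O(n^\delta)$ and $\delta<1/36$ (Theorem 3.3) |

*Table 1. Here $\delta>0$ is fixed, and $(\beta,\alpha)$ means ratio $\alpha$ with constraint violation $\beta$. The earlier algorithms also work on digraphs, and their bounds in terms of $k$ remain preferable when $k$ is small.*

### 1.3 Further Related Work

Under the Satisfiability Hypothesis, NW-GST has no deterministic polynomial time $2^{(\log n)^{1-\epsilon}}$-approximation [BN26]. For directed Steiner tree, under a conjecture on sparse XOR, the best ratio in time $n^a$ has exponent $a^{-1+o(1)}$ in $n$ [HY26]. These results concern explicit inputs and do not determine a leading constant. Our lower bound concerns oracles and allows unlimited computation.

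Other work gives guarantees in terms of the radius of a solution [CGK+26], polylogarithmic ratios for polymatroid Steiner tree in planar graphs [CJK+24], and a subpolynomial ratio in polynomial time for walks in place of trees [Roh26].

## 2 Notation and problem statement

Let $[m]=\{1,\dots,m\}$. An instance has an undirected graph $G=(V,E)$ with $n\ge2$ nodes, a root $r$, costs $c:V\to\mathbb R^{\ge0}$, and a monotone submodular function $p:2^V\to\mathbb R^{\ge0}$. We normalize $p(\emptyset)=0$. The cost and prize of a subgraph are those of its node set, and $dist(u,v)$ is the minimum cost of a $u$–$v$ path, endpoints included.

We write $p(S\mid Z)=p(S\cup Z)-p(Z)$. This quantity is monotone and subadditive in $S$, and nonincreasing in $Z$.

1. **B-URST:** given $B>0$, maximize $p(T)$ over trees $T\ni r$ with $c(T)\le B$.
2. **Q-URST:** given $Q>0$, minimize $c(T)$ over trees $T\ni r$ with $p(T)\ge Q$.

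We assume that instances are feasible and denote an optimal tree by $T^*$. A bicriteria $(\beta,\alpha)$-approximation returns a tree $T\ni r$ with

- $c(T)\le\beta B$ and $p(T)\ge p(T^*)/\alpha$, for B-URST;
- $p(T)\ge Q/\beta$ and $c(T)\le\alpha\, c(T^*)$, for Q-URST.

A randomized algorithm must succeed with probability at least $2/3$. A *query* returns $p(S)$ for an arbitrary $S\subseteq V$. Running times count queries and arithmetic operations at unit cost.

## 3 Results and Techniques

### 3.1 Algorithms

The hidden constants in the next two theorems are absolute.

**Theorem 3.1.** *For every integer $\ell\ge1$ and every $\epsilon\in(0,1]$, B-URST has a deterministic bicriteria $\big(1+\epsilon,\ n^{1/(3\ell)}2^{O(\sqrt{\log n})}/\epsilon\big)$-approximation algorithm with running time $n^{\ell/2+O(1)}$.*

**Theorem 3.2.** *For every integer $\ell\ge1$, Q-URST has a deterministic bicriteria $\big(2,\ n^{1/(3\ell)}2^{O(\sqrt{\log n})}\big)$-approximation algorithm with running time $n^{\ell/2+O(1)}$. If $p$ and $Q$ are integral, the full quota can be met with an extra factor $O(\log 2Q)$ in both ratio and time.*

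The upper bounds of Table 1 follow by taking $\ell=\lfloor1/(3\delta)\rfloor+1$. For NW-GST, let $p$ count the groups met and let $Q=k$.

As in recursive greedy [CCC+99, CP05, CEK06], we solve each subproblem for the marginal prize given the nodes chosen so far. The expensive operation is guessing a node through which many subtrees are attached, because each guess produces a different sequence of marginal functions. The factor six comes from two savings.

1. In an undirected graph, subproblems can be confined to clusters that overlap little. A guess in a cluster $X$ has only $|X|$ possible values, and $X$ has few large subclusters.
2. A collection of $s^3$ subclusters can be handled with a loss of about $s$, *without a separate recursion for each guess*. This is the main algorithmic step.

With a loss of about $n^\delta$, we therefore recurse on a guess only when the cluster shrinks by a factor $n^{3\delta}$. The guesses multiply to
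$$n\cdot n^{1-3\delta}\cdot n^{1-6\delta}\cdots\approx n^{1/(6\delta)}.$$

### 3.2 Lower Bound

**Theorem 3.3.** *Fix $0<\delta<1/36$. Every randomized bicriteria $(\beta,\alpha)$-approximation algorithm for B-URST or Q-URST with $\alpha\beta=O(n^\delta)$ makes, for infinitely many $n$, more than $n^{1/(6\delta)-1/\sqrt\delta}$ queries in the worst case.*

For either problem, let $q(\delta)$ be the infimum of the exponents $q$ for which a randomized $(2,O(n^\delta))$-approximation with $O(n^q)$ queries exists. For $0<\delta<1/36$ we obtain
$$\frac1{6\delta}-\frac1{\sqrt\delta}\ \le\ q(\delta)\ \le\ \frac1{6\delta}+O(1).$$

The hard graph is a hierarchy in which each expensive node gives access to many smaller instances. Graphs of this shape also appear in [HY26, BN26]. Hiding a solution from a value oracle is the method of [GHIM09, SF11], and each level of our prize function adapts the truncated, expander-based rank functions of Balcan and Harvey [BH18].

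Our task is to nest these functions so that they remain submodular and the secrets of almost all levels must be guessed at once. To reach the constant $1/6$, a gap of $g$ may also enlarge the graph by only about $g^3$ per level.

## 4 Algorithms for Undirected Rooted Submodular Tree problems

The algorithm for B-URST has three steps.

1. We cover the graph by clusters at $O(\sqrt{\log n})$ cost scales.
2. A recursive procedure searches each cluster for a tree of good prize-to-cost ratio. When it fails, the trees hosted by that cluster have small prize.
3. We trim the resulting tree and attach it to the root.

**Covering the graph by clusters.** Delete every node $v$ with $dist(r,v)>B$, keeping $n$ as an upper bound on the number of nodes. The remaining graph is connected. Define $\bar c(v)=2+n\,c(v)/B$. Then $\bar c(T^*)\le3n$, and $c(T)\le(B/n)\,\bar c(T)$ for every $T$.

We use the metric in which two distinct nodes are at distance equal to the minimum $\bar c$-cost of a path between them.

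**Lemma 4.1** (Awerbuch and Peleg [AP90]). *There is a positive integer $L=O(\log n)$ with the following property. Given a metric on at most $n$ points and $R>0$, one can compute in deterministic polynomial time a family of nonempty sets such that every ball of radius $2R$ lies in some set, every set has diameter at most $LR$, and every point lies in at most $L$ sets.*

Put
$$b=\max\{L,2^{\lceil\sqrt{\log_2n}\rceil}\},\qquad H=\lceil\log_b3n\rceil=O(\sqrt{\log n}).$$
For $i\in[H]$, apply Lemma 4.1 to $V_i=\{v:\bar c(v)\le b^i\}$ with $R=b^i$. The resulting sets are the *clusters of level $i$*. Any two nodes of such a cluster, equal or not, are joined by a path of $\bar c$-cost at most $Lb^i$.

A node *opens* a cluster $Y$ if it has a neighbor in $Y$. A *subcluster* of $X$ is a cluster $Y\subseteq X$ of lower level that is opened by some node of $X$.

A tree $K$ has *level $i$* if $b^{i-1}<\bar c(K)\le b^i$. A cluster of level $i$ *hosts* such a tree if it contains the ball of radius $2b^i$ in $V_i$ around some node of $K$. Every tree has level at least $1$. Every tree of level at most $H$ has a host, and a host contains all its nodes.

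**Lemma 4.2.** *Let $X$ be a cluster of level $i$ that hosts $K$. There is a set $W\subseteq V(K)$ with $|W|\le\bar c(K)/b^{i-1}$ such that each component of $K-W$ is hosted by a subcluster of $X$ opened by a node of $W$.*

*Proof.* Root $K$ arbitrarily. While the remaining tree has $\bar c$-cost above $b^{i-1}$, take a deepest node whose subtree has $\bar c$-cost above $b^{i-1}$, add it to $W$, and delete that subtree. Then $1\le|W|\le\bar c(K)/b^{i-1}$.

Each component $K'$ of $K-W$ has level less than $i$ and is adjacent to a node of $W$. That node opens any host $Y$ of $K'$. Every node of $Y$ lies in $V_i$ and is within distance $Lb^{i-1}\le b^i$ of $K'$. It is therefore within distance $2b^i$ of every node of $K$, so $Y\subseteq X$. ∎

Let $s=\lceil(LHn^{1/\ell})^{1/3}\rceil$. If $X$ has level $i$, a subcluster $Y$ of level $i'$ is

- *near* if $b^{i-i'}\le s$;
- *small* if it is not near and $|Y|\le|X|/n^{1/\ell}$;
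- *large* otherwise.

The sizes of the subclusters of $X$ sum to at most $LH|X|$, so at most $s^3$ of them are large.

Partition the large subclusters of $X$ into *blocks* by the greedy set cover rule, as in universal set cover [JLN+05]. That is, repeatedly choose a node of $X$ that opens the most unassigned large subclusters, and make these a block.

A block $P$ is *heavy* for $v\in X$ if $v$ opens more than $|P|/s$ of its members, and *light* for $v$ otherwise. By the greedy rule, each heavy block takes more than a $1/s$ fraction of the unassigned large subclusters opened by $v$. Hence
$$\text{at most } 1+3s\ln s\text{ blocks are heavy for }v.\tag{1}$$
Let $\mathcal L(v)$ be the set of large subclusters that are opened by $v$ and lie in blocks light for $v$.

**Finding a good tree in a cluster.** Fix $\lambda>0$. The procedure $\mathrm{Find}(X,Z)$ takes a cluster $X$ of level $i$ and a set $Z\subseteq V$. It either returns a set of nodes or fails. Its target marginal prize is $\tau=\lambda b^i$.

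It uses the following subroutine, in which $F\supseteq Z$ and $\mathcal Y$ is a list of subclusters of $X$, all opened by one node of $X$.

> $\mathrm{Fill}(\mathcal Y,F)$. Start with $U=\emptyset$. For each $Y\in\mathcal Y$ in turn, call $\mathrm{Find}(Y,F\cup U)$ repeatedly, adding each returned set to $U$, until a call fails. If at any moment $p(U\mid F)\ge\tau$, the enclosing call $\mathrm{Find}(X,Z)$ stops and returns $U$. Otherwise Fill outputs $U$.

We say that a set *exhausts* $Y$ if it contains some $F'$ for which $\mathrm{Find}(Y,F')$ fails. Whenever Fill outputs $U$, we have $p(U\mid F)<\tau$, and $F\cup U$ exhausts every member of $\mathcal Y$.

The procedure $\mathrm{Find}(X,Z)$ is as follows.

1. If some $v\in X$ has $p(\{v\}\mid Z)\ge\tau$, return $\{v\}$.
2. For each near subcluster $Y$, run $\mathrm{Fill}(\{Y\},Z)$.
3. For each $v\in X$, run $\mathrm{Fill}(\mathcal Y_v,Z)$, where $\mathcal Y_v$ lists the small subclusters opened by $v$.
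4. For each block $P$, run $\mathrm{Fill}(P,Z)$.
5. Set $F=Z$. Make every $v\in X$ *active*, with *credit* $0$ and $S_v=\emptyset$. Repeat the following round.
   - **(a)** For each large $Y$, compute $U_Y=\mathrm{Fill}(\{Y\},F)$ and $y_Y=p(U_Y\mid F)$.
   - **(b)** Deactivate every active $v$ with $\sum_{Y\in\mathcal L(v)}y_Y\le s\tau$. If no active node remains, fail.
   - **(c)** Let $m_P(v)$ be the maximum of $y_Y$ over the $Y\in P$ opened by $v$, or $0$ if there is none. Choose the block $P$ maximizing $\sum_{v\text{ active}}m_P(v)$. For each active $v$, add $m_P(v)$ to its credit, and add one set $U_Y$ attaining this maximum, if there is one, to $S_v$.
   - **(d)** Start with $S=\emptyset$ and scan $Y\in P$, adding $U_Y$ to $S$ whenever $p(U_Y\mid F\cup S)>y_Y/2$. If finally $p(S\mid F)\ge\tau$, return $S$. Otherwise replace $F$ by $F\cup S$.
   - **(e)** If some $v$ has credit at least $2\tau$, return $S_v$.

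Only Step 3 recurses separately for each node $v$. In Step 5, all nodes share the same recursive calls.

**Claim 4.1.** *At most $4s\ln(2n)$ rounds are completed without returning or failing.*

*Proof.* If $v$ is active after (b), then
$$\sum_P|P|\,m_P(v)\ \ge\ s\sum_{Y\in\mathcal L(v)}y_Y\ >\ s^2\tau,$$
because $v$ opens at most $|P|/s$ members of a light block $P$. Since $\sum_P|P|\le s^3$, the block chosen in (c) gives the active nodes an average credit of at least $\tau/s$.

Consider the potential $\sum_{v\text{ active}}(4\tau-\text{credit}(v))$. Between rounds, each term lies in $(2\tau,4\tau]$. Step (b) does not increase the potential, and (c) multiplies it by at most $1-1/(4s)$. It starts at no more than $4n\tau$ and exceeds $2\tau$ after each completed round. The claim follows. ∎

**Lemma 4.3.** *Suppose that $X$ has level $i$ and $\mathrm{Find}(X,Z)$ returns $S$. Then $p(S\mid Z)\ge\lambda b^i$. Moreover, for every $x\in X$ one can construct a tree $T\supseteq S\cup\{x\}$ with*
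$$\lambda\,\bar c(T)\le(2^i-1)L\;p(S\mid Z).$$

*Proof.* We use induction on $i$. If Step 1 returns $\{v\}$, a shortest $x$–$v$ path suffices.

Otherwise $S$ is a union of sets $S_j$ returned by calls $\mathrm{Find}(Y_j,Z_j)$, where all $Y_j$ are opened by one node $v\in X$. We show that
$$p(S\mid Z)\ge\tau\qquad\text{and}\qquad\sum_jp(S_j\mid Z_j)\le2p(S\mid Z).\tag{2}$$
Within one execution of Fill, the terms $p(S_j\mid Z_j)$ sum to $p(U\mid F)\le p(U\mid Z)$. This proves (2) for a return from Fill. For a return from (d), each added $U_Y$ contributes more than $y_Y/2$ to $p(S\mid F)\le p(S\mid Z)$, so (2) holds again.

Suppose that (e) returns $S=S_v$. Consider a round that changes $F$ to $F'$ and adds $U_Y$ to $S_v$. Step (d) ensures $p(U_Y\mid F')\le y_Y/2$. Since $U_Y\subseteq S$ and $p(S\mid F\cup U_Y)\ge p(S\mid F'\cup U_Y)$,
$$p(S\mid F)-p(S\mid F')\ \ge\ p(U_Y\mid F)-p(U_Y\mid F')\ \ge\ y_Y/2.$$
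In every other round the left side is nonnegative. Summing over the rounds gives $p(S\mid Z)\ge\text{credit}(v)/2\ge\tau$. The credit equals $\sum_jp(S_j\mid Z_j)$, which proves (2).

By induction, connect each $S_j$ to a neighbor of $v$ in $Y_j$. Add a shortest $x$–$v$ path and take a spanning tree $T$ of the union. By (2),
$$\lambda\,\bar c(T)\le L\tau+2(2^{i-1}-1)L\,p(S\mid Z)\le(2^i-1)L\,p(S\mid Z).\qquad∎$$

Put $\gamma=3+3s\ln s+4s\ln(2n)+s$ and $\Gamma=(\gamma+s)b$. Then $\Gamma=O(sb\log n)$.

**Lemma 4.4.** *Suppose that $X$ has level $i$ and $\mathrm{Find}(X,Z)$ fails. Then every tree $K$ hosted by $X$ satisfies $p(K\mid Z)\le i\,\Gamma\lambda\,\bar c(K)$.*

*Proof.* We use induction on $i$. Every $v\in X$ was deactivated in some round. Let $Z_v$ be the union of

- $\{v\}$ and the output of Step 3 for $v$;
- the outputs of Step 4 for the blocks heavy for $v$;
- the set $F$ and the sets $U_Y$, $Y\in\mathcal L(v)$, of the round that deactivated $v$.

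Then $Z_v\supseteq Z$, and $Z_v$ exhausts every small or large subcluster opened by $v$.

Each completed round raises $p(F)$ by less than $\tau$. By (1), Claim 4.1 and the test in (b),
$$p(Z_v\mid Z)\le2\tau+(1+3s\ln s)\tau+4s\ln(2n)\,\tau+s\tau=\gamma\tau.$$

Take $W$ and the hosts of the components of $K-W$ from Lemma 4.2. A component with a near host has $\bar c$-cost above $b^{i-1}/s$, so there are at most $s\,\bar c(K)/b^{i-1}$ such components.

Let $Z'$ be the union of the sets $Z_v$, $v\in W$, and the outputs of Step 2 for these near hosts. Then
$$p(Z'\mid Z)\le(\gamma+s)\,\tau\,\bar c(K)/b^{i-1}=\Gamma\lambda\,\bar c(K).$$
The set $Z'$ contains $Z\cup W$ and exhausts the host of every component $K'$. Hence, by induction,
$$p(K\mid Z)\le p(Z'\mid Z)+\sum_{K'}p(K'\mid Z')\le\Gamma\lambda\,\bar c(K)+(i-1)\Gamma\lambda\,\bar c(K).$$
For $i=1$ there are no components, so this also proves the base case. ∎

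**Lemma 4.5.** *A call to Find takes time $n^{\ell/2+O(1)}$.*

*Proof.* Let $X$ have level $i$ and let $Y$ be a subcluster of level $i'$. By Lemma 4.3, each successful call on $Y$ gains at least $\lambda b^{i'}$. One execution of Fill therefore makes at most $b^{i-i'}$ calls on $Y$.

The number of executions of Fill involving $Y$ is one if $Y$ is near, and at most $|X|$ if $Y$ is small. If $Y$ is large, it is at most $2+4s\ln(2n)$, and in that case $s<b^{i-i'}$. So a call on $X$ makes $O(\log n)\,b^{2(i-i')}$ direct calls on $Y$, with an extra factor $|X|$ if $Y$ is small.

Fix a chain $X_1\supseteq X_2\supseteq\cdots$ in which each cluster is a subcluster of the preceding one. Every step to a small subcluster divides the size by at least $n^{1/\ell}$. The extra factors along the chain thus multiply to at most
$$\prod_{j=0}^{\ell-1}n^{1-j/\ell}=n^{(\ell+1)/2}.$$
The remaining factors multiply to at most $O(\log n)^Hb^{2H}=n^{2+o(1)}$.

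There are at most $n(L+1)^H=n^{1+o(1)}$ chains: choose a node of the last cluster and, at each level, at most one cluster containing it. The total number of calls is therefore at most $n^{\ell/2+7/2+o(1)}$. Apart from its recursive calls, each call takes polynomial time with an absolute exponent. ∎

**Approximation algorithm for B-URST.** We use a standard trimming step, in the spirit of [BHL18, DDG22, DD22]. Appendix A contains a proof.

**Claim 4.2.** *Suppose that $dist(r,v)\le B$ for all $v$. From any tree $T$ one can compute in polynomial time a tree $\hat T\ni r$ with $c(\hat T)\le(1+\epsilon)B$ and $p(\hat T)\ge p(T)\big/\big(1+\frac{2c(T)}{\epsilon B}\big)$.*

*Proof of Theorem 3.1.* Let $p_{\max}=\max_vp(\{v\})$. Then $p_{\max}\le p(T^*)\le np_{\max}$, and we may assume $p_{\max}>0$. Put
$$\lambda^*=\frac{p(T^*)}{H\Gamma\,\bar c(T^*)}.$$
Since $2\le\bar c(T^*)\le3n$, we can list $O(\log n)$ values of $\lambda$, one of which satisfies $\lambda^*/2\le\lambda<\lambda^*$.

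For each listed value and each cluster $X$, run $\mathrm{Find}(X,\emptyset)$. Turn each returned set into a tree by Lemma 4.3, trim it by Claim 4.2, and output the best result.

Consider the correct $\lambda$ and a host $X$ of $T^*$. By Lemma 4.4, this call cannot fail. Lemma 4.3 gives a tree $T$ with
$$p(T)\ge\lambda\,\bar c(T^*)\ge\frac{p(T^*)}{2H\Gamma},\qquad c(T)\le\frac Bn\cdot\frac{2^HL\,p(T)}{\lambda}\le6\cdot2^HLH\Gamma\,B\,\frac{p(T)}{p(T^*)}.$$
After trimming,
$$\frac{p(T^*)}{p(\hat T)}\le2H\Gamma+\frac{12\cdot2^HLH\Gamma}{\epsilon}\le\frac{n^{1/(3\ell)}2^{O(\sqrt{\log n})}}{\epsilon}.$$
Lemma 4.5 bounds the running time. ∎

**Approximation algorithm for Q-URST.**

*Proof of Theorem 3.2.* First check whether the nodes joined to $r$ by paths of cost zero meet the quota. If they do not, then $c(T^*)>0$.

The node $v$ of $T^*$ farthest from $r$ satisfies $dist(r,v)\le c(T^*)\le n\cdot dist(r,v)$. Thus one of $O(n\log n)$ guesses for $B$ satisfies $c(T^*)\le B\le2c(T^*)$.

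Let $\alpha$ be the ratio of Theorem 3.1 for $\epsilon=1$. Starting from $Z=\emptyset$, repeatedly run that algorithm with prize $p(\cdot\mid Z)$ and add its tree to $Z$. For the correct guess, each iteration costs at most $4c(T^*)$ and multiplies a positive deficit $Q-p(Z)$ by at most $1-1/\alpha$.

After $\lceil\alpha\rceil$ iterations the deficit is below $Q/2$. After $\lceil\alpha\ln2Q\rceil$ iterations it is at most $1/2$, so in the integral case the quota is met. All the trees contain $r$, so their union is connected. Among the guesses that reach the required prize, output a spanning tree of the cheapest union. ∎

## 5 Query lower bound

The proof of Theorem 3.3 has three steps.

1. We build a graph recursively from nearly disjoint set systems.
2. We define prize functions that depend on a secret and prove that they are submodular.
3. We show that the secret yields a tree whose prize far exceeds its cost, while each query is unlikely to distinguish the prize from one for which no such tree exists.

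Fix integers $d\ge J\ge1$, and put $\rho=d+1$ and $C=3d(J+2)+1$. For an integer $\theta\ge12C\rho$, which will tend to infinity, let
$$g=\theta^J,\qquad D=12C\rho\,\theta g,\qquad M=D^3,\qquad\mu_h=\rho\theta(1+1/d)^h\quad(0\le h\le d).$$
Note that $\mu_h<3\rho\theta$ and $\mu_h-\mu_{h-1}=\mu_h/\rho$.

**The graph.** The following standard claim is proved in Appendix B.

**Claim 5.1.** *For each $h\in[d]$ there is a family $\mathcal A_h$ of $M^h$ subsets of $[M]$, each of size $D$, such that every subfamily $A$ with $|A|\le4g$ covers at least $(D-C)|A|$ points. In particular, two members share at most $2C$ points.*

The graph $G_0$ is a star. Its center, called the *hub*, has cost $0$, and its $g$ *leaves* have cost $1$.

The graph $G_h$ consists of a new hub of cost $0$, copies of $G_{h-1}$ indexed by $x\in[M]$, and one *gate* of cost $D^h$ for each $a\in\mathcal A_h$. Gate $a$ is adjacent to the new hub and to the hubs of the copies $x\in a$.

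Our instance is $G_d$, rooted at its hub. Its number of nodes satisfies
$$M^d\le n\le(g+1+2d)M^d\le D^{3d+1}.\tag{3}$$
Let $\Lambda_h$ be the set of leaves of all copies of $G_0$ in $G_h$. For $S\subseteq\Lambda_h$, let $S_x\subseteq\Lambda_{h-1}$ be its part in copy $x$.

**The prize functions.** A *secret* is a sequence $\sigma=(\sigma_1,\dots,\sigma_d)$ with $\sigma_h\in\mathcal A_h$. We define functions $f_h^{j,i}$ on subsets of $\Lambda_h$, for all integers $j,i\ge0$. First,
$$f_0^{j,i}(S)=\mu_0^j\min\{g,\ \theta^{\max\{J-i,0\}}|S|\}.$$

For $h\ge1$, put $w=\mu_h^jD^h$. For $A\subseteq\mathcal A_h$, let $A_x=\{a\in A:x\in a\}$ and
$$\pi(A)=|A|-\frac1{4C}\sum_{x\in[M]}\max\{2|A_x|-3,0\}.$$
Define
$$\phi_x(S,A)=\begin{cases}f_{h-1}^{j+1,i+1}(S_x)&\text{if }A_x=\emptyset,\\ f_{h-1}^{j,i}(S_x)&\text{if }A_x=\{\sigma_h\},\\ f_{h-1}^{j,i+1}(S_x)&\text{if }A_x=\{a\},\ a\ne\sigma_h,\\ 0&\text{if }|A_x|\ge2,\end{cases}$$
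and finally
$$\Phi(S,A)=w\,\pi(A)+\sum_{x\in[M]}\phi_x(S,A),\qquad f_h^{j,i}(S)=\min\Big\{gw,\ \min_{|A|\le2g}\Phi(S,A)\Big\}.$$
The prize of a node set $S$ is $p_\sigma(S)=f_d^{0,0}(S\cap\Lambda_d)$.

Informally, the minimum may select a gate at price $w$, which discounts the leaves behind it. The index $j$ counts the higher levels at which no gate was selected. The index $i$ counts those at which the secret gate was not selected, and the secret has no effect once $i\ge J$. Spreading the gap $g$ over $J$ steps is what allows $D$ to be of order $g^{1+1/J}$.

For $|A|\le4g$, Claim 5.1 gives $\sum_x\max\{|A_x|-1,0\}\le C|A|$, so $\pi(A)\ge|A|/2$. By induction, $f_h^{j,i}$ vanishes at $\emptyset$ and takes values in $[0,g\mu_h^jD^h]$. Also,
$$\Phi(S,A)\ge gw\qquad\text{whenever }2g\le|A|\le4g.\tag{4}$$

**Lemma 5.1.** *For all $0\le h\le d$, $j,i\ge0$ and $e\in\{0,1\}$:*

1. *$f_h^{j,i}$ is monotone and submodular;*
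2. *$f_h^{j+1,i+e}\le\mu_hf_h^{j,i}$;*
3. *$f_h^{j+1,i+e}-\rho f_h^{j,i}$ is monotone, and hence nonnegative.*

*Proof.* For $h=0$, parts 1 and 2 are immediate. Write $m=\theta^{\max\{J-i,0\}}|S|$. The function in part 3 is $\rho\mu_0^j$ times either $(\theta-1)\min\{g,m\}$ or $\min\{\theta g,m\}-\min\{g,m\}$. Both are nondecreasing in $m$.

Now let $h\ge1$ and assume the lemma for $h-1$.

*Part 1.* We first show that $\Phi$ is submodular jointly in $(S,A)$. Let $\Delta=w/(4C)$. Then
$$\Delta=3\rho\theta g\,\mu_h^jD^{h-1}\ge g\mu_{h-1}^{j+1}D^{h-1}\ge\phi_x\ge0.$$
Since $w|A|$ is modular, it suffices to check the second differences of
$$\psi_x=\phi_x-\Delta\max\{2|A_x|-3,0\}.$$

For two leaves, use part 1 for $h-1$. For a leaf and a gate, parts 1 and 3 for $h-1$ show that
$$\text{the marginal value of a leaf in }\phi_x(\cdot,A)\text{ is nonincreasing in }A.\tag{5}$$

For two gates $a,a'\notin A$, only the case $x\in a\cap a'$ matters. Suppressing $S$, we need
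$$\psi_x(A+a)+\psi_x(A+a')\ge\psi_x(A)+\psi_x(A+a+a').$$
If $|A_x|=0$, the left side is nonnegative and the right side is $\phi_x(A)-\Delta\le0$. If $|A_x|=1$, the two sides are $-2\Delta$ and $\phi_x(A)-3\Delta\le-2\Delta$. If $|A_x|\ge2$, they are equal. Thus $\Phi$ is submodular.

Write $f=f_h^{j,i}$. It is a minimum of monotone functions, so it is monotone. Consider two sets $S,S'$. If $f(S)=gw$, then $f(S\cup S')=f(S)$ and $f(S\cap S')\le f(S')$, which gives the submodular inequality. The case $f(S')=gw$ is symmetric.

Otherwise let $A,A'$ attain the minima for $S,S'$. By (4), $f(S\cup S')\le\Phi(S\cup S',A\cup A')$ holds even when $|A\cup A'|>2g$. Hence
$$f(S\cup S')+f(S\cap S')\le\Phi(S\cup S',A\cup A')+\Phi(S\cap S',A\cap A')\le f(S)+f(S').$$

*Part 2.* Let a tilde mark the objects with indices $(j+1,i+e)$. Then $\tilde w=\mu_hw$, and $\tilde\phi_x\le\mu_{h-1}\phi_x$ by induction. Therefore
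$$\Psi:=\mu_h\Phi-\tilde\Phi=\sum_x(\mu_h\phi_x-\tilde\phi_x)$$
is a sum of nonnegative terms. Taking minima proves part 2.

*Part 3.* We first show that $\Psi$ is nonincreasing in $A$. If $A_x=\emptyset$ and $x\in a$, then parts 2 and 3 for $h-1$ give
$$\mu_h\phi_x(A)-\tilde\phi_x(A)\ \ge\ \frac{\mu_h}{\rho}\,\phi_x(A)\ \ge\ \mu_h\phi_x(A+a)\ \ge\ \mu_h\phi_x(A+a)-\tilde\phi_x(A+a).$$
Adding a second gate containing $x$ makes this nonnegative term zero, and it then stays zero.

Fix $S$ and a leaf $v\notin S$. For $t\in[0,1]$, let
$$\Phi_t(A)=(1-t)\Phi(S,A)+t\,\Phi(S+v,A),\qquad u(t)=\min\Big\{gw,\ \min_{|A|\le2g}\Phi_t(A)\Big\}.$$
Define $\tilde\Phi_t$, $\Psi_t$ and $\tilde u$ likewise. The functions $u$ and $\tilde u$ are continuous, piecewise linear and nondecreasing.

It suffices to prove $\tilde u'(t)\ge\rho\,u'(t)$ at every $t\in(0,1)$ where both are differentiable, and then integrate. At such a point, each derivative equals the slope of every affine function attaining the corresponding minimum.

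If $u(t)=gw$, then $u'(t)=0$ and we are done. Otherwise $\tilde u(t)\le\mu_hu(t)<g\tilde w$. Let $A$ and $\tilde A$ attain $u(t)$ and $\tilde u(t)$. Optimality of $\tilde A$ and monotonicity of $\Psi$ give
$$\tilde\Phi_t(\tilde A)\le\tilde\Phi_t(A\cap\tilde A),\qquad\Psi_t(\tilde A)\le\Psi_t(A\cap\tilde A).$$
Adding these inequalities yields $\Phi_t(\tilde A)\le\Phi_t(A\cap\tilde A)$. As in the comparison of minimizers by Topkis [Top78], submodularity now gives
$$\Phi_t(A\cup\tilde A)\le\Phi_t(A)<gw.$$
By (4), $|A\cup\tilde A|<2g$, so $A\cup\tilde A$ also attains $u(t)$.

By (5), the slope of $\Phi_t(A\cup\tilde A)$ is at most that of $\Phi_t(\tilde A)$. By part 3 for $h-1$, the latter is at most $1/\rho$ times the slope of $\tilde\Phi_t(\tilde A)$. Thus $u'(t)\le\tilde u'(t)/\rho$. ∎

Two further facts follow directly by induction from the definition. First, $f_h^{j,i}$ is nonincreasing in $i$. Second, for $i\ge J$ it depends on neither $i$ nor $\sigma$. We call this common function $z_h^j$, so that $z_h^j\le f_h^{j,i}$ for all $i$. The *null prize* is $p_0(S)=z_d^0(S\cap\Lambda_d)$.

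**Bounding the optimal cost and prize.**

**Lemma 5.2.** *Every tree $T\ni r$ satisfies $p_0(T)\le c(T)$. For every $\sigma$, there is a tree through $r$ of cost $(d+1)D^d$ whose prize under $p_\sigma$ is $gD^d$.*

*Proof.* For the first statement, we show by induction that $z_h^0(V(T)\cap\Lambda_h)\le c(T)$ for each tree $T$ through the hub of $G_h$. For $h=0$, both sides count the leaves of $T$.

Let $h\ge1$. If $T$ meets copy $x$, it does so in a tree through the hub of that copy, and it contains a gate $a\ni x$. Assign $x$ to one such gate. Let $S^a$ be the set of leaves of $T$ in copies assigned to $a$. Choosing $A=\{a\}$ gives
$$z_h^0(S^a)\le D^h+\sum_{x\text{ assigned to }a}z_{h-1}^0(S^a_x).$$
Sum over the gates of $T$, and apply subadditivity and induction.

For the second statement, let $T_0$ consist of the hub and one leaf. Let $T_h$ consist of the hub, the gate $\sigma_h$, and $T_{h-1}$ in each copy $x\in\sigma_h$. Then $c(T_h)=(h+1)D^h$.

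We claim that $S^h=V(T_h)\cap\Lambda_h$ satisfies $f_h^{0,0}(S^h)=gD^h$. This holds for $h=0$. For $h\ge1$, take any $A$ with $|A|\le2g$. At most $2C|A|$ points of $\sigma_h$ lie in a member of $A\setminus\{\sigma_h\}$.

For every other $x\in\sigma_h$, Lemma 5.1(3) and induction give $\phi_x\ge f_{h-1}^{0,0}(S^{h-1})=gD^{h-1}$. Since $D\ge4Cg$,
$$\Phi(S^h,A)\ge\tfrac12D^h|A|+(D-2C|A|)\,gD^{h-1}\ge gD^h.\qquad∎$$

**Hiding the secret.** Choose the $\sigma_h$ independently and uniformly.

**Lemma 5.3.** *For every fixed node set $S$,*
$$\Pr_\sigma[p_\sigma(S)\ne p_0(S)]\le2^dM^{-d(d/2-J)}.$$

*Proof.* Let $\eta(h,i)$ be the supremum of $\Pr[f_h^{j,i}(S)\ne z_h^j(S)]$ over $j\ge0$ and $S\subseteq\Lambda_h$. It is zero for $i\ge J$.

Fix $h\ge1$, $j$ and $S$. If $z_h^j(S)=gw$, the two values agree, because $z_h^j\le f_h^{j,i}\le gw$. Otherwise fix a set $A$ attaining $z_h^j(S)$. It does not depend on $\sigma$.

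The two values can differ only if some $\phi_x(S,A)$ differs from its null value. This requires one of two events:

- For some $x$, $f_{h-1}^{j',i+1}(S_x)\ne z_{h-1}^{j'}(S_x)$, where $j'=j+1$ if $A_x=\emptyset$ and $j'=j$ otherwise.
- $\sigma_h\in A$, and $f_{h-1}^{j,i}(S_x)\ne z_{h-1}^j(S_x)$ for some $x\in\sigma_h$.

The functions at height $h-1$ are independent of $\sigma_h$, and $2gD\le M$. Therefore
$$\eta(h,i)\le M\big(\eta(h-1,i+1)+M^{-h}\eta(h-1,i)\big).\tag{6}$$

For $i<J$, put $t=\max\{h+i-J+1,0\}$, so that $t\le h$. We claim
$$\eta(h,i)\le(2M)^hM^{-t(t+1)/2}.$$
This is trivial if $t=0$, which covers $h=0$. For $t\ge1$, the first term in (6) is zero or has the same parameter $t$. The second has parameter $t-1$ and carries the factor $M^{-h}\le M^{-t}$. The claim follows by induction.

For $(h,i)=(d,0)$ we have $t=d-J+1$ and $t(t+1)/2\ge d^2/2-d(J-1)$, which proves the lemma. ∎

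*Proof of Theorem 3.3.* Put $y=1/(6\delta)>6$ and
$$q=\frac1{6\delta}-\frac1{\sqrt\delta}=y-\sqrt{6y}>0.$$
Let $J=\lfloor\sqrt y\rfloor$, and let $d$ be the largest integer with
$$3d+1<\frac{J}{(J+1)\delta}.\tag{7}$$
Maximality gives $d/2\ge y-y/(J+1)-2/3$, and hence
$$\frac d2-J-\frac16\ >\ y-2\sqrt y-\frac56\ >\ q.$$
In particular $d\ge J$, so the construction applies. Let $\theta\to\infty$.

By (3), $M^d\ge n^{3d/(3d+1)}$. The probability in Lemma 5.3 is therefore at most
$$2^dn^{-(d/2-J-1/6)}=o(n^{-q}).$$
Also $g=\Theta(D^{J/(J+1)})$, so (3) and (7) give $g/(d+1)=\omega(n^\delta)$.

Give the algorithm the graph $G_d$ with $B=(d+1)D^d$, or with $Q=gD^d$, and oracle $p_\sigma$. By Lemma 5.2, in either problem a successful output $T$ satisfies
$$\frac{p_\sigma(T)}{c(T)}\ge\frac{g}{(d+1)\alpha\beta}>1$$
for large $\theta$.

Suppose that the algorithm makes at most $n^q$ queries. Fix its random bits and run it with oracle $p_0$, stopping it if it exceeds this limit. Its queries and its output, if any, do not depend on $\sigma$.

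By a union bound, with probability $1-o(1)$ the functions $p_\sigma$ and $p_0$ agree on all these sets. The run with $p_\sigma$ is then identical. Any tree $T\ni r$ that it outputs has $p_\sigma(T)=p_0(T)\le c(T)$, so the run is unsuccessful.

Averaging over the random bits, some $\sigma$ gives success probability $o(1)$, a contradiction. ∎

## 6 Conclusion

For undirected node-weighted graphs with submodular prizes given by a value oracle, the exponent of a bicriteria $O(n^\delta)$-approximation is asymptotic to $1/(6\delta)$. This holds both for deterministic time and for randomized query complexity.

Our bounds leave an additive gap of $O(1/\sqrt\delta)$ in the exponent. The lower bound extends to digraphs by replacing each edge with two arcs, but the algorithm needs symmetric distances, and we do not know the constant for digraphs. We also do not know whether the same exponent is attainable without violating the budget, or whether explicit prizes, such as those of NW-GST, allow a smaller one.

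## Appendix

### A Proof of Claim 4.2

Root $T$ arbitrarily, and give each edge a length equal to the cost of its lower endpoint. An Euler tour has length at most $2c(T)$. Group its node visits, by distance travelled, into at most $1+2c(T)/(\epsilon B)$ intervals of length $\epsilon B$.

The visits in a nonempty interval form a subtree whose cost, excluding its top node, is at most $\epsilon B$. By subadditivity, one such subtree has the required prize. Join $r$ to its top node by a path of cost at most $B$, and take a spanning tree of the union. ∎

### B Proof of Claim 5.1

Identify $[M]$ with $[D]\times[D^2]$. Choose each member independently as the graph of a uniformly random function $[D]\to[D^2]$.

Fix $t\le4g$ members and reveal their $tD$ points one at a time. Each point repeats an earlier one with conditional probability at most $t/D^2$. The probability of at least $Ct$ repetitions is thus at most
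$$\binom{tD}{tC}\Big(\frac t{D^2}\Big)^{tC}\le\Big(\frac{3t}{CD}\Big)^{tC}\le\theta^{-tC}.$$
Since $D\le\theta^{J+2}$, there are $M^h\le\theta^{C-1}$ members. The total failure probability is at most $\sum_{t\ge1}\theta^{-t}<1$.

For $t=2$, the property says that two members share at most $2C<D$ points, so the members are distinct. ∎

### C A remark on the relaxation of [DD22]

The relaxation (Const-URST) in the November 2022 version of [DD22] allows flow $nx_w$ through a node $w$. Take a root of cost zero and $m$ paths $r,u_i,v_i$, so that $n=2m+1$. Let $c(u_i)=B$ and $c(v_i)=0$, and let the prize count the nodes $v_i$.

The assignment $x_r=x_{v_i}=1$, $x_{u_i}=1/n$ is feasible with budget $B$ and quota $m$. However, a tree of cost $tB$ through $r$ has prize at most $t$. For large $m$, no tree of cost $O(B\sqrt n\log n)$ has prize $m/2$, and no tree of cost $B$ has prize $m/(2\sqrt n)$. Thus neither alternative of Theorem 6.2 in [DD22] holds on this instance.
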